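\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{experiment}{Experiment}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\leak}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\adv}{\mathrm{Adv}}
\newcommand{\tpr}{\mathrm{TPR}}
\newcommand{\fpr}{\mathrm{FPR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\relu}{ReLU}

\title{Narrow Networks Must Leak:\\ Exact Width--Privacy Trade-Offs for Gaussian Subpopulations}
\author{Claude}
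\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a model be too small to be private? We show that it can, whatever the training algorithm. We study binary classification of Gaussian mixtures whose subpopulations have random centers, with variance at most $\rho\ll1$ in every direction and far fewer than $1/\rho$ training records each. When the centers vary in enough directions, a single neuron learns this task. Yet any learner that beats chance by a constant with first-layer width $o(\rho^{-2})$, at any depth, exposes a training record from a constant fraction of the subpopulations. The attack knows the data distribution, sees only predicted labels, and has a vanishing false positive rate. In the high-dimensional limit with $\rho\to0$, we determine the optimal trade-off among width, error and leakage in two regimes: many small subpopulations, with leakage measured by membership advantage, and one isotropic signal, with leakage measured by mutual information. If the average variances of the classes differ by order $\rho$ and the sample size is much larger than $\rho^{-2}$, noisy ridge logistic regression on random ReLU features attains the width threshold. In this setting the blessing of dimensionality observed by Tan et al.\ (2023) is a property of the learning problem itself.
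\end{abstract}

\section{INTRODUCTION}

A trained model can reveal which records it was trained on. Attacks that extract this information are called \emph{membership inference} (MI) attacks \citep{shokri,yeom,carlini}. Larger models have more room to store their data, so keeping a model small looks like a sensible precaution, and for linear regression there is theory to support it \citep{tan22}.

\citet{tan23} found that the comparison can reverse once regularization is tuned. In experiments with neural networks, and in numerical solutions of asymptotic formulas for logistic regression, wider models had better privacy--utility curves. They called this a blessing of dimensionality, and asked how general it is and what causes it. Their comparisons fix the training method and the type of attack. It therefore remained possible that a better way of training narrow networks would close the gap.

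Can a model be too small to be private, no matter how it is trained? We answer this question for a Gaussian model in which each class is a mixture of subpopulations with random centers. There are two ways to classify such data. One is to store a record from each subpopulation, and a single neuron can hold all of these records at once. The other is to compute the rule that the subpopulations of a class have in common, which takes many neurons. We prove that when the centers are weak and the records per subpopulation are few, every learner is limited to the performance of some combination of the two. Our contributions are as follows.

\begin{enumerate}
\item We prove that \textbf{accurate narrow networks must leak} in this model. Suppose the centers have variance at most $\rho\to0$ in each direction, and each subpopulation contributes $o(\rho^{-1}/\sqrt{\log(1/\rho)})$ records on average. If the first layer has width $o(\rho^{-2})$ and the error is bounded away from $1/2$ from above, then an adversary who knows the distribution identifies a record from a constant fraction of the subpopulations. This holds for every depth, activation and training algorithm (Theorem~\ref{thm:core} and Corollary~\ref{cor:narrow}).

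\item We find the \textbf{exact asymptotic privacy--utility curve at every width}, optimized over all learners and evaluated against all attacks. Theorem~\ref{thm:frontier} treats membership advantage with many small subpopulations, and Theorem~\ref{thm:exchange} treats mutual information with one isotropic signal. Both assume that $\rho\to0$ and that the dimension is high enough for one neuron to learn the task.

\item We show that \textbf{ordinary regularized training attains the threshold}. If the average variances of the classes differ by order $\rho$, and the width, dimension and sample size are all much larger than $\rho^{-2}$, then ridge logistic regression on random ReLU features with output noise has vanishing error and vanishing advantage (Theorem~\ref{thm:ridge}).
\end{enumerate}

The main tool is a fingerprinting identity with a small, dimension-free mean-square error. It describes the particular model that was released, which is what allows us to count exposed records with the right constant.

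\paragraph{Related Work.}
Earlier theory on model size and privacy mostly concerns specific algorithms. Besides \citet{tan22,tan23}, \citet{ye} give privacy bounds for Langevin training that worsen with width, and \citet{bombari} show that overparameterization need not raise the cost of private gradient descent on random features. Empirically, larger language models do better under differential privacy (DP) \citep{li}, and pruning can increase MI risk \citep{yuan}. None of these results rules out a good private learner with small outputs.

The closest separation that we know is due to \citet{beimel14}: under pure DP, point functions can be learned from fewer samples if the hypothesis class is enlarged. That gap disappears under approximate DP \citep{beimel13}. Ours persists under approximate DP, is witnessed by an efficient attack, and is quantified at each width. Lower bounds for private principal component analysis \citep{analyzegauss} also concern low-rank outputs, but there the subspace is the object to be learned. \citet{epasto} show that privacy can require working memory, which is a different resource. \citet{bubeck} prove that overparameterization is necessary for a different goal, robustness.

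Our data model follows the subpopulation models of \citet{feldman20} and \citet{brown}, and its weakly correlated Gaussian clusters are close to those of \citet{fkl}. In those works memorization is necessary at every model size. Our attack belongs to the fingerprinting family \citep{buv,dssuv,cai}. We obtain its score from the Ornstein--Uhlenbeck solution of Stein's equation \citep{barbour} and control it with the second-order Stein formula \citep{bellec}. The analysis behind Theorem~\ref{thm:ridge} is standard \citep{bousquet,chaudhuri,jain}; its role is to match our lower bound. Corollary~\ref{cor:size} pairs a hard function with an easy shortcut, a device that \citet{nakkiran} used for robustness.

\section{FOUNDATIONS: MEMBERSHIP INFERENCE ON SUBPOPULATIONS}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\Phi$ for the standard normal distribution function.

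\subsection{A Gaussian Subpopulation Ensemble}

Fix positive semidefinite matrices $\Sigma_0,\Sigma_1\in\R^{d\times d}$ and a number $\rho\in(0,1/2]$ with
\[
\|\Sigma_0\|\le\rho,\qquad\|\Sigma_1\|\le\rho .
\]
There are $2k$ subpopulations. Subpopulation $c$ has a label $y_c\in\{0,1\}$, and each label occurs $k$ times. The centers $\mu_c\sim\N(0,\Sigma_{y_c})$ are independent. Given the centers, a record from the distribution $\mathcal D_\mu$ is a triple $(x,y_c,c)$, where the tag $c$ is uniform and
\[
x=\mu_c+z,\qquad z\sim\N(0,I_d).
\]
One may think of $c$ as a person and of $x$ as one noisy measurement of that person. With $n$ training records, the expected number per subpopulation is
\[
r=\frac n{2k}.
\]

A \emph{learner} is any randomized map from $n$ records to a description of a classifier $f:\R^d\to\{0,1\}$. It may know $\Sigma_0$ and $\Sigma_1$, but it does not know the centers. The classifier sees only $x$.

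\begin{definition}[Width]
A classifier has \emph{width} $m$ if $f(x)=g(Wx)$ for some $W\in\R^{m\times d}$ and some measurable $g$. A learner has width $m$ if all its outputs do.
\end{definition}

This covers every feedforward network that reads its input only through a first layer of $m$ units. The later layers are unrestricted. We use the MI game of \citet{yeom}, preceded by a draw of the centers.

\begin{experiment}\label{exp}
Fix a learner and an adversary.
\begin{enumerate}
\item Draw the centers $\mu$ and a training set $S\sim\mathcal D_\mu^n$, and train $f$ on $S$.
\item Toss a fair coin. On heads the target is a uniformly chosen record of $S$. On tails it is a fresh record from $\mathcal D_\mu$.
\item The adversary receives $\mu$, $f$ and the target, and decides whether to flag the target as a member.
\end{enumerate}
\end{experiment}

Let $\tpr$ and $\fpr$ be the probabilities of flagging given heads and given tails. The \emph{membership advantage} $\adv$ of a learner is the supremum of $\tpr-\fpr$ over all adversaries, including those who read the weights. Its \emph{test error} $\err$ is the probability that $f$ misclassifies a fresh record from $\mathcal D_\mu$. All these probabilities include the draw of the centers.

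\subsection{The Attack and the Core Theoretical Result}

A point of class $y$ from an entirely new subpopulation has law $\N(0,I+\Sigma_y)$. Define the corresponding errors by
\[
\bar e_y(f)=\Pr_{x\sim\N(0,I+\Sigma_y)}\big(f(x)\ne y\big),
\qquad
\bar\err=\tfrac12\,\E\big[\bar e_0(f)+\bar e_1(f)\big].
\]
Our attack exploits any gap between $\bar\err$ and $\err$. Given a target $(x,y,c)$ and a threshold $s\ge1$, the attack $A_s$ draws independent $t_l\sim\mathrm{Unif}[0,1]$, $\mu'_l\sim\N(0,\Sigma_y)$ and $\zeta_l\sim\N(0,I)$ for $l=1,\dots,d$. It computes
\begin{equation}\label{eq:vhat}
\hat v=\frac1d\sum_{l=1}^d\Big(\ind\Big\{f\big(t_l\mu_c+\sqrt{1-t_l^2}\,\mu_l'+\zeta_l\big)=y\Big\}-\frac12\Big)\zeta_l ,
\end{equation}
and flags the target if
\[
\ip{x-\mu_c}{\Sigma_y\hat v}>s\,|\Sigma_y\hat v| .
\]
The attack makes $d$ nonadaptive label queries. They estimate the average gradient of the model's accuracy along a path from a new subpopulation to that of the target.

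\begin{theorem}\label{thm:core}
For every learner in the Gaussian subpopulation ensemble and every $s\ge1$, the attack $A_s$ has $\fpr\le\Phi(-s)$, and
\begin{equation}\label{eq:core}
\err\ \ge\ \bar\err-r\,\tpr-\sqrt\rho-2sr\rho .
\end{equation}
More precisely, run $A_s$ on every training record, sharing the queries within each subpopulation. Let $\alpha_y$ be the fraction of the subpopulations of class $y$ in which some training record is flagged. Then
\begin{equation}\label{eq:fine}
\tpr\ge\frac{\E[\alpha_0+\alpha_1]}{2r},
\qquad
\err\ge\frac12\sum_{y=0}^1\E\big[(1-\alpha_y)\,\bar e_y(f)\big]-\sqrt\rho-2sr\rho .
\end{equation}
\end{theorem}

When $\rho$ and $sr\rho$ are small, a model can thus do better on a subpopulation than on strangers only by exposing one of that subpopulation's records. The bound involves neither the dimension nor the architecture. The proof is in Appendix~\ref{app:core}.

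\section{WIDTH-WISE PRIVACY--UTILITY TRADE-OFFS}

\subsection{Narrow Networks Can Be Accurate, but Then They Leak}

If privacy is not a concern, one neuron is enough.

\begin{proposition}\label{prop:neuron}
There is a learner that outputs a halfspace and has $\err\le\frac12e^{-r}+12k/\tr\Sigma_1^2$.
\end{proposition}

On new subpopulations, however, a narrow classifier is close to chance. Theorem~\ref{thm:core} converts this into a lower bound on leakage. Recall that a learner is $(1,\delta)$-DP if changing one record raises the probability $p$ of any event to at most $ep+\delta$.

\begin{corollary}\label{cor:narrow}
For every learner of width $m$ and every $s\ge1$, the attack $A_s$ satisfies
\[
r\,\tpr\ \ge\ \frac12-\err-\frac{\rho\sqrt m}4-\sqrt\rho-2sr\rho .
\]
If the learner is also $(1,\delta)$-DP, then
\[
\err\ \ge\ \frac12-\frac{\rho\sqrt m}4-5r\rho\sqrt{\log(1/\rho)}-r\delta-\sqrt\rho .
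\]
\end{corollary}

For example, let $r$ be bounded, $\rho\to0$ and $m=o(\rho^{-2})$, and take $s=\rho^{-1/2}$. The attack then identifies a fraction $(\frac12-\err-o(1))/r$ of the training set at false positive rate at most $e^{-1/(2\rho)}$.

The loss is caused by the privacy requirement. Take $k=1$ and $\Sigma_1=\rho I$, with $\rho$ a large constant multiple of $d^{-1/2}$. A halfspace learns from a constant number of records. A $(1,\delta)$-DP learner of width $o(d)$, with $\delta=o(1/n)$, needs $\Omega(\sqrt{d/\log d})$ records to beat chance by a constant. Proposition~\ref{prop:neuron} and Corollary~\ref{cor:narrow} are proved in Appendix~\ref{app:narrow}.

\subsection{The Optimal Trade-Off in Membership Advantage}

Order the eigenvalues of $\Sigma_1-\Sigma_0$ so that $|\delta_1|\ge|\delta_2|\ge\cdots$, with $\delta_j=0$ for $j>d$. The width enters our results only through
\[
a_m=\Big(\frac12\sum_{j\le m}\delta_j^2\Big)^{1/2}.
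\]
For $w_0,w_1\in[0,1]$, define
\[
B(a;w_0,w_1)=\frac12\inf_{t\in\R}\big\{w_0\Phi(-t)+w_1\Phi(t-a)\big\},
\qquad B(\infty;w_0,w_1)=0 .
\]
This is the weighted Bayes risk for testing $\N(0,1)$ against $\N(a,1)$. In particular $B(a;1,1)=\Phi(-a/2)$.

\begin{theorem}\label{thm:frontier}
Consider a sequence of ensembles and widths $m\ge1$ such that
\[
k\to\infty,\qquad\rho\to0,\qquad\min_y\frac{\tr\Sigma_y^2}{k}\to\infty,\qquad a_m\to a\in[0,\infty],
\]
and such that $n/(2k)$ converges to some $r\in(0,\infty)$. Let $\Psi_a$ be the continuous function that is affine on $[0,1]$ and on $[1,2]$, is constant on $[2,\infty)$, and has
\[
\Psi_a(0)=\Phi(-a/2),\qquad\Psi_a(1)=B(a;1,e^{-r}),\qquad\Psi_a(2)=e^{-r}\Phi(-a/2).
\]
Then for every fixed $A\ge0$,
\[
\inf\big\{\err:\ \text{the learner has width }m\text{ and }\adv\le A\big\}
\ \longrightarrow\ \Psi_a\Big(\frac{2rA}{1-e^{-r}}\Big).
\]
\end{theorem}

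The proof is in Appendix~\ref{app:frontier}. The formula is easiest to read for moderately large $r$, because
\[
\big|\Psi_a(u)-(1-u)_+\,\Phi(-a/2)\big|\le\tfrac12e^{-r}.
\]
Up to this error, the privacy--utility curves are straight lines. All of them reach zero error at an advantage of about $1/(2r)$, so width adds almost nothing if that much leakage is acceptable. At lower advantage the error is proportional to $\Phi(-a/2)$, which falls from $1/2$ to $0$ as $a$ grows.

The theorem also says when there is a blessing. The function $\Psi_a(u)$ is strictly decreasing in $a$, so widening helps exactly when it increases the limit of $a_m$. If $\Sigma_1-\Sigma_0$ has many eigenvalues of order $\rho$, the transition occurs at $m\asymp\rho^{-2}$. If $\Sigma_0=\Sigma_1$, no width helps.

\subsection{The Exchange Rate Between Width and Information}

Membership advantage charges only $1/n$ for publishing a whole record. We next use a measure that charges in full for such disclosures, and find a second exact law.

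Consider a single signal $\mu\sim\N(0,\rho I_d)$. The classes are $\N(0,I)$ and $\N(\mu,I)$, with equal weights at test time. This is the ensemble with $k=1$, $\Sigma_0=0$ and $\Sigma_1=\rho I$. Records of class $0$ carry no information, so here we let the training set consist of $n$ independent draws $x_1,\dots,x_n$ from $\N(\mu,I)$. For a uniform index $J$, define
\[
\leak=I(f;x_J\mid\mu).
\]
This is the expected log-likelihood ratio, in nats, that the optimal MI test assigns to a member.

\begin{theorem}\label{thm:exchange}
In the single-signal problem, let $\rho\to0$ and $\rho^2d\to\infty$. Uniformly over $1\le m\le d$, $n\ge1$ and $\kappa\ge0$,
\[
\inf\big\{\err:\ \text{the learner has width }m\text{ and }\leak\le\kappa\big\}
=\Phi\Big(-\frac\rho2\sqrt{\frac m2+2n^2\kappa}\,\Big)+o(1).
\]
\end{theorem}

Width and leakage are therefore interchangeable at a fixed rate: one neuron is worth $1/(4n^2)$ nats per record. This holds although the Bayes classifier is a halfspace and one record suffices to learn an accurate halfspace. The proof is in Appendix~\ref{app:exchange}.

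\section{A BLESSING OF DIMENSIONALITY: REACHING THE THRESHOLD WITH REGULARIZATION}

The optimal learners above use $\Sigma_0$ and $\Sigma_1$. When the classes differ in average variance, a standard method also succeeds, and it needs only the size of that difference for tuning.

Draw $W\in\R^{m\times d}$ with independent $\N(0,1/d)$ entries. Let
\[
\psi_0(x)=\big(m^{-1/2}\relu(Wx),\,1\big),\qquad\psi(x)=\psi_0(x)\min\{1,\,2/|\psi_0(x)|\}.
\]
With the logistic loss $\ell(y,t)=\log(1+e^t)-yt$, compute
\begin{equation}\label{eq:ridge}
\hat\beta=\arg\min_\beta\ \frac1n\sum_{i=1}^n\ell\big(y_i,\ip\beta{\psi(x_i)}\big)+\frac\lambda2|\beta|^2 .
\end{equation}
Release $W$ and $\tilde\beta=\hat\beta+\N(0,\tau^2I)$. The classifier $\ind\{\ip{\tilde\beta}{\psi_0(x)}>0\}$ is a two-layer ReLU network of width $m$.

\begin{theorem}\label{thm:ridge}
In the Gaussian subpopulation ensemble, let $\gamma=|\tr\Sigma_1-\tr\Sigma_0|/d$, and suppose that $\gamma^2\min\{m,d,n\}\to\infty$. Set $\varepsilon=(\gamma^2n)^{-1/4}$, $\lambda=\gamma/\sqrt n$ and $\tau=4\varepsilon$. Then the learner above is $\varepsilon$-Gaussian differentially private, and
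\[
\adv\le\varepsilon\to0,\qquad\err\to0 .
\]
\end{theorem}

Gaussian DP \citep{dong} means that the outputs on neighboring datasets are at least as hard to tell apart as $\N(0,1)$ and $\N(\varepsilon,1)$. The proof is in Appendix~\ref{app:ridge}.

To see the results together, fix $r$ and take $\rho=n^{-1/3}$, $d=n^2$, $\Sigma_1=\rho I$ and $\Sigma_0=\rho I/2$. One neuron reaches error $\frac12e^{-r}+o(1)$. Every learner of width $o(n^{2/3})$ has $\err+r\,\adv\ge\frac12-o(1)$. At any width much larger than $n^{2/3}$, noisy ridge logistic regression sends both $\err$ and $\adv$ to zero.

Theorem~\ref{thm:core} applies to other notions of size as well. Append to each input a vector $u$ of side features, drawn independently from a fixed law that depends only on the label. Any approximation lower bound for predicting the label from $u$ then becomes a privacy lower bound.

\begin{corollary}\label{cor:size}
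Let $\Sigma_0=\Sigma_1$ and append side features. Suppose that for every output $f$ of a learner and every $x$, the map $u\mapsto f(u,x)$ has error at least $\eta$ in predicting the label. Then
\[
\err\ge\eta-r\big(\adv+\Phi(-s)\big)-\sqrt\rho-2sr\rho\qquad\text{for all }s\ge1 .
\]
In particular, for each fixed integer $r\ge1$ there are tasks with $2d$ input coordinates on which, as $d\to\infty$:
\begin{enumerate}
\item[(i)] a learner that outputs halfspaces has $\err\le\frac12e^{-r}+o(1)$;
\item[(ii)] a fixed two-layer ReLU network with at most $2^d$ units has $\err=\adv=0$;
\item[(iii)] every learner that outputs feedforward ReLU networks with at most $2^{d/3}$ weights and biases has $\err+r\,\adv\ge\frac12-o(1)$.
\end{enumerate}
\end{corollary}

This example is artificial, since the large network is given the rule in advance. It shows that the number of parameters needed for privacy can be exponential in the number needed for accuracy. The proof is in Appendix~\ref{app:size}.

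\section{DISCUSSION}

We asked whether a model can be too small to be private. For Gaussian subpopulations with weak centers and few records each, it can. The mechanism is that storing examples takes less width than computing what they have in common. A single neuron holds many records in superposition, but it measures only one linear statistic. The common rule is a quadratic form, and it needs on the order of $\rho^{-2}$ directions or more before it is useful. A network with fewer directions can be accurate only by recognizing its own subpopulations, and Theorem~\ref{thm:core} shows that this exposes individual records.

The result also limits compression. Pruning or distilling a private wide network with the help of the training data is one more learning algorithm. In the setting of Corollary~\ref{cor:narrow}, it cannot preserve both accuracy and privacy once the first layer is well below the threshold.

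We have not determined how much of the effect seen by \citet{tan23} on images and text is due to this mechanism. Other open problems are to extend Theorem~\ref{thm:core} beyond Gaussian data, and to find the optimal curves for adversaries with few queries or little knowledge of the distribution.

\appendix

\section{Limitations and Considerations}

The results concern the Gaussian ensemble, and do not say that width helps on every distribution. Except in Corollary~\ref{cor:size}, size means the width of the first layer and not the number of nonzero weights. The attack knows the centers and the target's tag, and it queries points other than the target. It is thus stronger than the single-query attacks of \citet{tan23}.

Errors and advantages are averages. Since \eqref{eq:core} is linear, for each learner it also holds at some fixed choice of centers. The optimal learners in Theorem~\ref{thm:frontier} expose a few records completely. They show that the lower bound is tight and should not be used as defenses.

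\section{Background material}

\subsection{Gaussian identities and inequalities}

\begin{fact}[Second-order Stein formula]\label{fact:stein}
Let $g$ be a nondegenerate Gaussian vector with density proportional to $e^{-H}$. Let $V$ be a smooth, bounded vector field with bounded derivative $DV$. Then
\[
\E\big(\ip{\nabla H}V-\operatorname{div}V\big)^2=\E\big[V^\top(\nabla^2H)V+\tr\big((DV)^2\big)\big].
\]
\end{fact}

This is the formula of \citet{bellec} after an affine change of variables.

\begin{fact}[Poincar\'e, Talagrand and log-Sobolev inequalities; see \citealp{bgl}]\label{fact:ineq}
Let $\pi=\N(0,\sigma^2I)$. For smooth $h$ we have $\operatorname{Var}_\pi h\le\sigma^2\E_\pi|\nabla h|^2$. For a probability measure $\nu$,
\[
|\text{mean of }\nu|^2\le W_2^2(\nu,\pi)\le2\sigma^2\KL(\nu\|\pi).
\]
If $\nu$ has a smooth positive density, then also $2\KL(\nu\|\pi)\le\sigma^2\E_\nu|\nabla\log(d\nu/d\pi)|^2$.
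\end{fact}

\begin{fact}[Gaussian smoothing]\label{fact:smooth}
Let $F:\R^d\to[0,1]$ be measurable, and let $\varphi(u)=\E F(u+z)$ with $z\sim\N(0,I)$. Then $\nabla\varphi(u)=\E[(F(u+z)-\frac12)z]$, and
\[
\varphi(u+h)=\sum_{j\ge0}\frac{\ip{\nabla^j\varphi(u)}{h^{\otimes j}}}{j!},
\qquad|\nabla^j\varphi(u)|^2\le\frac{j!}4\quad(j\ge1).
\]
\end{fact}

To see this, write $\varphi(u+h)=\E[F(u+z)e^{\ip hz-|h|^2/2}]$ and expand the exponential in Hermite polynomials. The bound is Bessel's inequality for $F(u+\cdot)-\frac12$.

\subsection{Testing between nearby Gaussians}

The function $B$ is continuous on the compact set $[0,\infty]\times[0,1]^2$ and nonincreasing in $a$. It is symmetric, concave and nondecreasing in $(w_0,w_1)$.

\begin{lemma}\label{lem:test}
Let $P_0=\N(0,I)$ and $P_1=\N(h,I+\Gamma)$, where $\Gamma$ is symmetric and $\|\Gamma\|\le\rho$. Put $b^2=|h|^2+|\Gamma|^2/2$. As $\rho\to0$,
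\[
\inf_g\tfrac12\big\{w_0P_0(g=1)+w_1P_1(g=0)\big\}=B(b;w_0,w_1)+o(1),
\]
uniformly in the dimension, $h$, $\Gamma$ and $w_0,w_1\in[0,1]$.
\end{lemma}

\begin{proof}
By compactness it suffices to consider sequences along which $w_0$, $w_1$ and $b$ converge, possibly with $b\to\infty$. Diagonalize $\Gamma$, with eigenvalues $\gamma_i$. The infimum equals $\frac12\E_{P_0}\min\{w_0,w_1e^\Lambda\}$, where the log-likelihood ratio is
\[
\Lambda=\sum_i\frac{\gamma_i(x_i^2-1)/2+h_ix_i}{1+\gamma_i}
-\frac12\sum_i\Big[\log(1+\gamma_i)-\frac{\gamma_i}{1+\gamma_i}+\frac{h_i^2}{1+\gamma_i}\Big].
\]
Suppose $b$ has a finite limit. The constant term is $-b^2/2+o(1)$. For a standard normal $x$, the log-characteristic function of $p(x^2-1)+qx$ is
\[
-\mathrm itp-\tfrac12\log(1-2\mathrm itp)-\frac{t^2q^2}{2(1-2\mathrm itp)}
=-\frac{t^2}2(2p^2+q^2)\big(1+O(|tp|)\big).
\]
Summing over $i$ shows that under $P_0$ the variable $\Lambda$ is asymptotically $\N(-b^2/2,b^2)$. This is the law of the log-likelihood ratio in the shift problem that defines $B$. The integrand is bounded and continuous, so the risks converge.

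If $b\to\infty$, the risk is at most
\[
\E_{P_0}e^{\Lambda/2}=\prod_i\Big(\frac{2\sqrt{1+\gamma_i}}{2+\gamma_i}\Big)^{1/2}e^{-h_i^2/(8+4\gamma_i)}\le e^{-cb^2}\to0,
\]
where $c>0$ is an absolute constant.
\end{proof}

\begin{lemma}\label{lem:width}
Every classifier of width $m$ satisfies $\frac12(\bar e_0+\bar e_1)\ge\frac12-\rho\sqrt m/4$. Moreover, uniformly as $\rho\to0$,
\[
\tfrac12(w_0\bar e_0+w_1\bar e_1)\ge B(a_m;w_0,w_1)-o(1).
\]
For each $(w_0,w_1)$, some classifier of width $m-1$ attains $B(a_m;w_0,w_1)+o(1)$.
\end{lemma}

\begin{proof}
The classifier depends on $x$ through $U^\top x$, where $U$ has at most $m$ orthonormal columns. Put $C=I+U^\top\Sigma_0U$ and $\Delta=\Sigma_1-\Sigma_0$. After whitening by $C$, the two laws of $U^\top x$ are $\N(0,I)$ and $\N(0,I+\Gamma)$, with $\Gamma=C^{-1/2}U^\top\Delta UC^{-1/2}$. We have $I\preceq C\preceq(1+\rho)I$ and $\|\Delta\|\le\rho$. Hence $\|\Gamma\|\le\rho$, and
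\[
\frac{|U^\top\Delta U|^2}{(1+\rho)^2}\le|\Gamma|^2\le|U^\top\Delta U|^2\le\tr(U^\top\Delta^2U)\le2a_m^2\le m\rho^2 .
\]
The divergence of the second law from the first is $\frac12\sum_i(\gamma_i-\log(1+\gamma_i))\le|\Gamma|^2/2$. By Pinsker's inequality their total variation distance is at most $\rho\sqrt m/2$, which gives the first claim. Lemma~\ref{lem:test} gives the second.

For the third, let $U$ consist of eigenvectors for $\delta_1,\dots,\delta_{\min(m-1,d)}$, and use the Bayes test. Then $|U^\top\Delta U|^2\ge2a_m^2-\rho^2$, and Lemma~\ref{lem:test} applies again. For $m=1$ this classifier is a constant.
\end{proof}

\section{Fingerprinting analysis and proof of Theorem~\ref{thm:core}}\label{app:core}

Fix a subpopulation $c$, and write $y=y_c$ and $\Sigma=\Sigma_y$. Let $x_1,\dots,x_N$ be its training inputs, so that $\E N=r$. Put $z_j=x_j-\mu_c$. For the released classifier $f$, define
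\[
\varphi(u)=\Pr_z\big(f(u+z)=y\big),\qquad
v(u)=\int_0^1\E_{\mu'}\nabla\varphi\big(tu+\sqrt{1-t^2}\,\mu'\big)\,dt,
\]
where $\mu'\sim\N(0,\Sigma)$. The error on this subpopulation is $e_c=1-\varphi(\mu_c)$, while $\bar e_y=1-\E_{\mu'}\varphi(\mu')$.

\begin{lemma}[Fingerprinting identity]\label{lem:finger}
For every learner,
\[
\E\Big(\bar e_y-e_c-\sum_{j=1}^N\ip{z_j}{\Sigma v(\mu_c)}\Big)^2\le\frac{\rho(1+r\rho)}4+\frac{\rho^2}8 .
\]
\end{lemma}

\begin{proof}
Fix $f$ and write $u_t=tu+\sqrt{1-t^2}\,\mu'$. Gaussian integration by parts in $\mu'$ gives
\[
\frac d{dt}\E_{\mu'}\varphi(u_t)=\ip u{\E_{\mu'}\nabla\varphi(u_t)}-t\,\E_{\mu'}\tr\big(\Sigma\nabla^2\varphi(u_t)\big).
\]
Since $Dv(u)=\int_0^1t\,\E_{\mu'}\nabla^2\varphi(u_t)\,dt$, integrating over $t$ yields
\begin{equation}\label{eq:steineq}
\ip u{v(u)}-\tr\big(\Sigma\,Dv(u)\big)=\varphi(u)-\E_{\mu'}\varphi(\mu').
\end{equation}
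Fact~\ref{fact:smooth} gives $|v|^2\le1/4$ and $|Dv|^2\le1/8$.

Write $\mu_c=\Sigma^{1/2}g$ with $g$ standard normal, and condition on $(S,f)$. The learner sees only $S$, so the conditional density of $g$ is proportional to $e^{-H}$, where
\[
H(g)=\frac12|g|^2+\frac12\sum_{j=1}^N|x_j-\Sigma^{1/2}g|^2 .
\]
Thus $\nabla H=g-\Sigma^{1/2}\sum_jz_j$ and $\nabla^2H=I+N\Sigma$. Under this conditioning, $V(g)=\Sigma^{1/2}v(\Sigma^{1/2}g)$ is a fixed vector field. By \eqref{eq:steineq},
\begin{align*}
\ip{\nabla H}V-\operatorname{div}V
&=\ip{\mu_c}{v(\mu_c)}-\tr\big(\Sigma\,Dv(\mu_c)\big)-\sum_j\ip{z_j}{\Sigma v(\mu_c)}\\
&=\bar e_y-e_c-\sum_j\ip{z_j}{\Sigma v(\mu_c)} .
\end{align*}
We have $|V|^2\le\rho/4$ and $|DV|^2=|\Sigma^{1/2}(Dv)\Sigma^{1/2}|^2\le\rho^2/8$. Fact~\ref{fact:stein} bounds the conditional second moment by $(1+N\rho)\rho/4+\rho^2/8$. Now take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
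For a fresh target, $x-\mu_c$ is standard normal and independent of $(c,\hat v)$. Hence $\fpr\le\Phi(-s)$. The true positive rate is the expected number of flagged training records divided by $n$. At least $k(\alpha_0+\alpha_1)$ records are flagged, which proves the first inequality in \eqref{eq:fine}.

Return to a fixed $c$ and condition on $(\mu,S,f)$. By Fact~\ref{fact:smooth}, the vector $\hat v$ in \eqref{eq:vhat} has mean $v(\mu_c)$. Each summand is $\pm\zeta_l/2$, so the covariance of $\hat v$ is at most $I/(4d)$. It follows that
\[
\E\big[|\hat v|^2\mid\mu,S,f\big]\le\frac12,
\qquad
\E\Big(\sum_j\ip{z_j}{\Sigma(\hat v-v(\mu_c))}\Big)^2\le\frac{\rho^2}{4d}\,\E\Big|\sum_jz_j\Big|^2=\frac{r\rho^2}4 .
\]
Set $\xi_c=\bar e_y-e_c-\sum_j\ip{z_j}{\Sigma\hat v}$. The sampling error has conditional mean zero, so it is orthogonal to the error in Lemma~\ref{lem:finger}. Using $\rho\le1/2$ and $\sqrt r\le(1+r)/2$, we get
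\[
\E\xi_c^2\le\frac{5\rho}{16}+\frac{r\rho^2}2,
\qquad\text{and hence}\qquad
\E|\xi_c|\le\sqrt\rho+r\rho .
\]

Let $\chi_c$ indicate that some training record of $c$ is flagged. If $\chi_c=0$, then $\ip{z_j}{\Sigma\hat v}\le s\rho|\hat v|$ for every $j$. If $\chi_c=1$, we use only $e_c\ge0$. In both cases
\[
e_c\ge(1-\chi_c)\,\bar e_y-Ns\rho|\hat v|-|\xi_c| .
\]
The last two terms have total expectation at most $sr\rho+\sqrt\rho+r\rho\le\sqrt\rho+2sr\rho$. Averaging over the $2k$ subpopulations proves the second inequality in \eqref{eq:fine}. Since $\bar e_y\le1$, the two inequalities imply \eqref{eq:core}.
\end{proof}

\section{Proofs of Proposition~\ref{prop:neuron} and Corollary~\ref{cor:narrow}}\label{app:narrow}

We first show how one neuron stores records. Fix a set of labels $Y\subseteq\{0,1\}$. Let $\mathcal C$ be the set of subpopulations that have a label in $Y$ and occur in $S$. For each $c\in\mathcal C$, choose one of its training inputs $x^c$ uniformly at random, and set
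\begin{equation}\label{eq:memory}
\theta=\sum_{c\in\mathcal C}(2y_c-1)\frac{\Sigma_{y_c}x^c}{\tr\Sigma_{y_c}^2}.
\end{equation}

\begin{lemma}\label{lem:memory}
For a fresh record $(x,y,c)$ from $\mathcal D_\mu$,
\[
\E\Big(\ip\theta x-(2y-1)\ind\{c\in\mathcal C\}\Big)^2\le\sum_{y'\in Y}\frac{3k}{\tr\Sigma_{y'}^2}.
\]
\end{lemma}

\begin{proof}
Condition on all tags and on the chosen indices, but not on the centers. The inputs are then centered and jointly Gaussian, each with covariance at most $\frac32I$. Inputs from different subpopulations are independent. Two inputs from the same subpopulation of class $y$ have cross-covariance $\Sigma_y$.

Fix $c'\in\mathcal C$ and write $\Sigma=\Sigma_{y_{c'}}$. If $c'\ne c$, then $\ip{\Sigma x^{c'}}x$ has mean zero and variance at most $\frac94\tr\Sigma^2$. If $c'=c$, it has mean $\tr\Sigma^2$ and variance
\[
\tr\big(\Sigma^2(I+\Sigma)^2\big)+\tr\Sigma^4\le3\tr\Sigma^2 .
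\]
Distinct terms are uncorrelated, because one of the two is linear in a centered input that is independent of the other factors. Summing the variances proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:neuron}]
Take $Y=\{1\}$ and $f(x)=\ind\{\ip\theta x>1/2\}$. By Lemma~\ref{lem:memory} and Chebyshev's inequality, $f(x)=\ind\{c\in\mathcal C\}$ except with probability $12k/\tr\Sigma_1^2$. This prediction is wrong only if $y=1$ and $c$ does not occur in $S$. That event has probability $\frac12(1-\frac1{2k})^n\le\frac12e^{-r}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:narrow}]
The first claim combines \eqref{eq:core} with the first part of Lemma~\ref{lem:width}.

For the second, replace the member target in $S$ by a fresh record. This changes one record and turns the target into a non-member, so $\tpr\le e\cdot\fpr+\delta$. Take $s=\sqrt{2\log(1/\rho)}\ge1$, for which $\Phi(-s)\le\rho/2$. Finally, $e/2+2s\le5\sqrt{\log(1/\rho)}$ for $\rho\le1/2$.
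\end{proof}

\section{Proof of Theorem~\ref{thm:frontier}}\label{app:frontier}

Write $q=1-e^{-r}$. Let $k_y$ be the number of subpopulations of class $y$ that occur in $S$, and let $n_y$ be the number of records of class $y$. Then $n_y/n\to1/2$ in $L^2$. Also $k_y/k\to q$ in $L^2$, because the mean converges and the occupancy indicators are negatively correlated.

For $b_0,b_1\in\{0,1\}$, the definition of $\Psi_a$ gives
\begin{equation}\label{eq:vertices}
B(a;1-qb_0,1-qb_1)=\Psi_a(b_0+b_1).
\end{equation}
In particular $\Psi_a$ is nonincreasing. Taking $t=a/2$ in the definition of $B$ shows that $\Psi_a(1)\le\frac12(\Psi_a(0)+\Psi_a(2))$. Hence $\Psi_a$ is convex on $[0,\infty)$.

\subsection{Lower bound}

Apply Theorem~\ref{thm:core} with $s=\rho^{-1/2}$ to a learner of width $m$ with $\adv\le A$. Then $\tpr\le A+o(1)$, so
\[
\E[\alpha_0+\alpha_1]\le2rA+o(1).
\]
Put $u_y=\min\{\alpha_y/q,1\}$. Since $\alpha_y\le k_y/k$, we have $\E|\alpha_y-qu_y|\to0$. Apply Lemma~\ref{lem:width} to each realization of $(f,\alpha_0,\alpha_1)$ in \eqref{eq:fine}. With the uniform continuity of $B$, this gives
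\[
\err\ge\E B(a;1-qu_0,1-qu_1)-o(1).
\]
Given $(u_0,u_1)$, draw Bernoulli variables $b_y$ with means $u_y$. Use the concavity of $B$, then \eqref{eq:vertices}, and then the convexity and monotonicity of $\Psi_a$:
\[
\E B(a;1-qu_0,1-qu_1)\ge\E\Psi_a(b_0+b_1)\ge\Psi_a\big(\E[u_0+u_1]\big)\ge\Psi_a(2rA/q)-o(1).
\]
All the error terms are uniform over learners.

\subsection{Upper bound}

For each $Y\in\{\emptyset,\{1\},\{0,1\}\}$ we construct a learner of width $m$ with
\begin{equation}\label{eq:corners}
\err\le\Psi_a(|Y|)+o(1),\qquad\adv\le\frac{|Y|\,q}{2r}+o(1).
\end{equation}

\paragraph{Error.}
Let $w_y=1-q\ind\{y\in Y\}$. Let $f_0$ be the data-independent classifier of width $m-1$ that Lemma~\ref{lem:width} provides for these weights. With $\theta$ from \eqref{eq:memory}, predict $1$ if $\ip\theta x>1/2$, predict $0$ if $\ip\theta x<-1/2$, and predict $f_0(x)$ otherwise. This classifier has width $m$.

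By Lemma~\ref{lem:memory}, with probability $1-o(1)$ the prediction is correct when $c\in\mathcal C$ and equals $f_0(x)$ when $c\notin\mathcal C$. Given label $y$, the event $c\notin\mathcal C$ has probability $w_y+o(1)$. It depends only on the tags, and given the tags $x\sim\N(0,I+\Sigma_y)$. The error is therefore at most $B(a;w_0,w_1)+o(1)=\Psi_a(|Y|)+o(1)$.

\paragraph{Advantage.}
Reveal all the chosen records to the adversary; they determine the classifier. Given the centers, they carry no information about the training tags beyond the set $\mathcal C$. Given the tags as well, the other records are independent draws from their subpopulations.

Conditionally on the centers and the chosen records, a member is thus one of the chosen records with probability $|\mathcal C|/n$. It is distributed as a fresh draw from subpopulation $c$ with probability
\[
p_c=\frac{\E[N_c\mid\mathcal C]-\ind\{c\in\mathcal C\}}n ,
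\]
where $N_c$ counts the records with tag $c$. A non-member is a fresh draw from subpopulation $c$ with probability $1/(2k)$. Therefore
\[
\adv\le\E\Big[\frac{|\mathcal C|}n+\sum_c\Big(p_c-\frac1{2k}\Big)_+\Big].
\]
The first term has expectation $|Y|q/(2r)+o(1)$.

For a class $y\notin Y$, the $p_c$ are equal by symmetry, and the class contributes $(\E[n_y\mid\mathcal C]/n-\frac12)_+$. This tends to zero in $L^1$. For a class $y\in Y$, the $p_c$ are equal on its $k_y$ observed subpopulations and vanish on the others. It contributes
\[
\Big(\frac{\E[n_y\mid\mathcal C]}n-\frac{k_y}n-\frac{k_y}{2k}\Big)_+
\ \longrightarrow\ \frac12\Big(1-\frac qr-q\Big)_+=0
\]
in $L^1$. The last equality is equivalent to $(1+r)e^{-r}\le1$. This proves \eqref{eq:corners}.

\paragraph{Interpolation.}
Choose among these three learners with an independent coin. The error is the weighted average of their errors, and the advantage is at most the weighted average of their advantages. If $A>0$, this achieves error $\Psi_a(2rA'/q)+o(1)$ with advantage at most $A'+o(1)$ for each $A'<A$. Let $A'\uparrow A$. If $A=0$, use $Y=\emptyset$, which ignores the data. \qed

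\section{Proof of Theorem~\ref{thm:exchange}}\label{app:exchange}

Let $\pi=\N(0,\rho I)$ and $G(t)=\Phi(-\sqrt t/2)$. The function $G$ is decreasing and convex on $[0,\infty)$. We must show that the optimal error is $G(\rho^2m/2+2\rho^2n^2\kappa)+o(1)$.

\subsection{Lower bound}

We first show that the posterior of $\mu$ given the model is a short displacement of the prior. We then show that no classifier can exploit the way in which the displacement depends on the starting point.

\paragraph{Step 1: the posterior is close to the prior.}
Let $\nu_f$ be the conditional law of $\mu$ given $f$. Its density is the mixture $\E[p(\cdot\mid S)\mid f]$ of the posterior densities given $S$. These are Gaussian with a common covariance, so the mixture is smooth and positive, and we may differentiate under the expectation. Since $\nabla_\mu\log(p(\mu\mid S)/\pi(\mu))=\sum_i(x_i-\mu)$, Bayes' rule gives
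\[
\nabla\log\frac{d\nu_f}{d\pi}(\mu)=\E\Big[\sum_i(x_i-\mu)\,\Big|\,f,\mu\Big]=n\,\E[x_J-\mu\mid f,\mu].
\]
The expected divergence of the conditional law of $x_J-\mu$ from $\N(0,I)$ is $\leak$. Fact~\ref{fact:ineq} with $\sigma=1$ therefore gives $\E|\E[x_J-\mu\mid f,\mu]|^2\le2\kappa$. Using Fact~\ref{fact:ineq} again with $\sigma^2=\rho$, we obtain
\begin{equation}\label{eq:w2}
\E\,W_2^2(\nu_f,\pi)\le\rho^2\,\E\Big|\nabla\log\frac{d\nu_f}{d\pi}(\mu)\Big|^2\le2\rho^2n^2\kappa .
\end{equation}

\paragraph{Step 2: a uniform averaging bound.}
Fix $f$. Let $\varphi(u)=\Pr_z(f(u+z)=0)$ and $\bar\varphi(h)=\E\varphi(\mu'+h)$, where $\mu'\sim\pi$. The Poincar\'e inequality, applied entrywise, and Fact~\ref{fact:smooth} give
\[
\E\big|\nabla^j\varphi(\mu')-\E\nabla^j\varphi(\mu')\big|^2\le\rho\,\E|\nabla^{j+1}\varphi(\mu')|^2\le\rho\,(j+1)!\qquad(j\ge0).
\]
Substituting in the Taylor series of Fact~\ref{fact:smooth} shows that for every $R>0$,
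\begin{equation}\label{eq:uniform}
\E\sup_{|h|\le R}\big|\varphi(\mu'+h)-\bar\varphi(h)\big|\le C_R\sqrt\rho,
\qquad C_R=\sum_{j\ge0}\frac{R^j\sqrt{(j+1)!}}{j!}<\infty .
\end{equation}

\paragraph{Step 3: conclusion.}
For a fixed vector $h$, the quantity $\frac12(1-\varphi(0)+\bar\varphi(h))$ is the error of $f$ in testing $\N(0,I)$ against $\N(h,(1+\rho)I)$. The classifier depends on an orthogonal projection of rank at most $m$. By Lemma~\ref{lem:test}, this error is at least $G(\rho^2m/2+|h|^2)-o(1)$, uniformly in $f$ and $h$.

Take an optimal coupling of $\mu\sim\nu_f$ with $\mu'\sim\pi$, and let $h=\mu-\mu'$. The test error given $f$ is $\frac12\E[1-\varphi(0)+\varphi(\mu'+h)]$. Restrict this expectation to the event $|h|\le R$ and apply \eqref{eq:uniform}. The test error given $f$ is then at least
\begin{align*}
&\E\big[G(\rho^2m/2+|h|^2)\ind\{|h|\le R\}\big]-C_R\sqrt\rho-o(1)\\
&\qquad\ge G\big(\rho^2m/2+W_2^2(\nu_f,\pi)\big)-G(R^2)-C_R\sqrt\rho-o(1),
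\end{align*}
by the monotonicity of $G$ and Jensen's inequality. Average over $f$, using Jensen's inequality again and \eqref{eq:w2}. Letting $\rho\to0$ and then $R\to\infty$ proves the lower bound, uniformly in $m$, $n$ and $\kappa$.

\subsection{Upper bound}

By passing to subsequences, we may assume that $\rho^2m/2\to a^2$ and $2\rho^2n^2\kappa\to b_*^2$, with both limits in $[0,\infty]$. If $b_*=0$, ignore the data and use the Bayes test on $m$ fixed coordinates. Lemma~\ref{lem:test} gives error $G(a^2)+o(1)$.

Otherwise fix $b\in(0,b_*)$ and set $\sigma^2=\rho^2d/b^2$, which tends to infinity. Compute
\[
\theta=\frac1n\sum_ix_i+\N\big(0,(\sigma^2-1/n)I\big).
\]
Given $\mu$, this vector is $\N(\mu,\sigma^2I)$. Given $x_J$ as well, it is Gaussian with covariance $(\sigma^2-n^{-2})I$. Hence any function of $\theta$ has
\[
\leak\le-\frac d2\log\Big(1-\frac1{n^2\sigma^2}\Big)=(1+o(1))\frac{b^2}{2\rho^2n^2},
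\]
which is eventually at most $\kappa$.

Given $\theta$, a test input of class $1$ has law $\N(h,(1+\rho')I)$, where
\[
h=\frac{\rho\,\theta}{\rho+\sigma^2},\qquad\rho'=\frac{\rho\sigma^2}{\rho+\sigma^2}=\rho(1-o(1)).
\]
Since $\theta\sim\N(0,(\rho+\sigma^2)I_d)$ and $d\to\infty$, we have $|h|\to b$ in probability. Project onto an $m$-dimensional subspace that contains $\theta$, and use the Bayes test there. By Lemma~\ref{lem:test}, its error tends to $G(a^2+b^2)$. Let $b\uparrow b_*$. \qed

\section{Proof of Theorem~\ref{thm:ridge}}\label{app:ridge}

\paragraph{Privacy.}
Each loss in \eqref{eq:ridge} is $2$-Lipschitz in $\beta$, and the objective is $\lambda$-strongly convex. Replacing one record therefore moves $\hat\beta$ by at most $4/(\lambda n)=4\varepsilon^2$. Given $W$, the outputs on neighboring datasets are Gaussians with covariance $\tau^2I$ whose means differ by at most $\varepsilon\tau$. This is $\varepsilon$-Gaussian DP. Their total variation distance is at most $\varepsilon$, so $\adv\le\varepsilon$.

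\paragraph{Accuracy.}
Let $L(\beta)$ be the population logistic loss with features $\psi$, given $W$ and the centers. The expected gap between the test and training losses of $\hat\beta$ equals the expected change in the loss at a record when that record is replaced in the training set \citep{bousquet}. It is thus at most $8\varepsilon^2$. The output noise adds at most $2\tau=8\varepsilon$ in expectation. So for every deterministic $\beta^*$,
\begin{equation}\label{eq:oracle}
\E L(\tilde\beta)\le\E L(\beta^*)+\frac\lambda2|\beta^*|^2+8\varepsilon^2+8\varepsilon .
\end{equation}

Put $s_y=(1+\tr\Sigma_y/d)^{1/2}\in[1,\sqrt{3/2}]$. By symmetry assume $s_1>s_0$, so that $s_1-s_0\ge\gamma/3$. Averaged over the centers, an input of class $y$ is $\N(0,I+\Sigma_y)$. Hence $|x|/\sqrt d=s_y+O(d^{-1/2})$ in $L^2$. Given $x$, the statistic
\[
T(x)=\frac{\sqrt{2\pi}}m\sum_{j=1}^m\relu\big((Wx)_j\big)
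\]
has mean $|x|/\sqrt d$ and variance $O(|x|^2/(md))$. It follows that $\E|T(x)-s_y|=O(m^{-1/2}+d^{-1/2})=o(\gamma)$.

Fix $M>0$, and choose $\beta^*$ with equal hidden-unit coefficients so that
\[
\ip{\beta^*}{\psi_0(x)}=\frac M\gamma\Big(T(x)-\frac{s_0+s_1}2\Big).
\]
Then $|\beta^*|^2\le8M^2/\gamma^2$, so the penalty in \eqref{eq:oracle} is at most $4M^2\varepsilon^2$. The loss is $1$-Lipschitz in the score, so the expected loss of this score is at most $e^{-M/6}+o(1)$.

Clipping the features occurs with probability $o(1)$, because $|\psi_0(x)|^2=1+s_y^2/2+o(1)$ in probability. It shrinks the score toward zero, and so raises the loss by at most $\log2$. Thus $\limsup\E L(\tilde\beta)\le e^{-M/6}$ for every $M$. Clipping does not change the predicted label, so $\err\le\E L(\tilde\beta)/\log2\to0$. \qed

\section{Proof of Corollary~\ref{cor:size}}\label{app:size}

Let the attack append fresh side features of class $y$ to each query, and let $\varphi$ and $\bar e_y$ average over them. Fact~\ref{fact:smooth} still applies, since it allows $[0,1]$-valued functions. The side features do not affect the posterior of the centers. The proof of Theorem~\ref{thm:core} therefore holds without further change.

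When $\Sigma_0=\Sigma_1$, the input $x$ from a new subpopulation is independent of $(u,y)$. Conditioning on $x$ shows that $\bar\err\ge\eta$. The first claim now follows from \eqref{eq:core} and $\tpr\le\adv+\Phi(-s)$.

For the example, take $\rho=d^{-1/4}$, $\Sigma_0=\Sigma_1=\rho I_d$ and $k=\lceil d^{1/4}\rceil$. Proposition~\ref{prop:neuron} gives (i). Let $h:\{-1,1\}^d\to\{0,1\}$ be balanced, and draw $u$ uniformly from $h^{-1}(y)$. On the cube,
\[
h(u)=\sum_{u'\in h^{-1}(1)}\relu\big(\ip u{u'}-d+1\big),
\]
which gives (ii).

It remains to choose $h$. Let $P=2^{d/3}$, counting a bias for every unit. Fixing $x$ only changes biases, so each restriction $u\mapsto f(u,x)$ is again a network with at most $P$ parameters. There are $2^{O(P\log(P+d))}$ architectures of this size. Each is evaluated with $O(P)$ arithmetic operations and comparisons. A class with $P$ real parameters that is evaluated with $t$ such operations has VC dimension $O(Pt)$ \citep{gj}. By Sauer's lemma, these networks compute at most $2^{O(dP^2)}=2^{O(d2^{2d/3})}$ functions on the cube.

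Draw $h$ uniformly among balanced functions. By Hoeffding's inequality for sampling without replacement, a fixed function has error below $\frac12-2^{-d/8}$ with probability at most $\exp(-c\,2^{3d/4})$, for an absolute constant $c>0$. For large $d$, a union bound gives an $h$ for which we may take $\eta=\frac12-2^{-d/8}$. The first claim with $s=\rho^{-1/2}$ then gives (iii). \qed

\end{document}
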